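\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{Direct estimators of hazard functionals and their minimax risk over arbitrary convex classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear functional on a convex class of densities, the minimax risk is governed by the hardest two-point problem. Assumptions on a hazard function fall outside this theory, because a convex class of hazards is in general not a convex class of distributions. We prove the two-point principle for every convex class of hazards and every affine functional. It holds in finite samples and on the whole half-line, without smoothness, boundedness or a lower bound on the survival function. With $(1+\varepsilon)n+C_\varepsilon$ observations, one weighted Nelson--Aalen estimator attains the two-point bound for the mean squared error at sample size $n$, up to a factor $C_\varepsilon$, for all continuous censoring distributions at once. For confidence intervals of high level and tests with small errors, the factor is not needed. As an application we find the minimax exponent for an analytic hazard at points far in the tail. The usual variance can be reduced by a power of $n$ exactly when the survival probability is polynomially smaller than $n^{-2/\pi}$, and polynomial rates persist beyond the largest observation.
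\end{abstract}

\section{Introduction}

Watson and Leadbetter \cite{WL} introduced kernel estimators of the hazard function $\lambda=f/S$ of a lifetime with density $f$ and survival function $S$. Tanner and Wong \cite{TW} and Ramlau-Hansen \cite{RH} treated censored data. For uncensored data, a kernel $K$ and a bandwidth $b$, these estimators have the asymptotic variance
\begin{equation}\label{var}
\frac{\lambda(x)}{nbS(x)}\int K^2,
\end{equation}
which is large in the right tail. Adapting an idea of \'Cwik and Mielniczuk \cite{CM}, Moriyama and Maesono \cite{MM} proposed the `direct' estimator
$$
\frac1{nh}\sum_{i=1}^nK\left(\frac{M_n(X_i)-M_n(x)}h\right),\qquad M_n(t)=\frac1n\sum_{i=1}^n\min(X_i,t),
$$
whose asymptotic variance $\lambda(x)\int K^2/(nh)$ lacks the factor $1/S(x)$. Its bandwidth on the time axis is about $h/S(x)$, however, so the two variances agree at equal widths, and neither estimator wins throughout their tables. The questions behind the comparison remain. How accurately can a hazard be estimated at a given point, however far out it lies? Is an estimator formed directly from failures and risk sets as good as any other?

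For densities such questions have a general answer. Le Cam \cite{LC} and Birg\'e \cite{Bi} bounded the testing errors between two convex sets of distributions by the affinity of their closest pair. Donoho and Liu \cite{DL} deduced that two-point problems determine the minimax rate of a linear functional on a convex class. Donoho \cite{Do} showed that affine estimators are nearly minimax in the Gaussian model. Finite-sample theories are due to Juditsky and Nemirovski \cite{JN}, for Gaussian, Poisson and discrete observations, and to Polyanskiy and Wu \cite{PW}, for convex sets of distributions and certain exponential families. A hazard rate is estimated in \cite{JN2}, but there too convexity refers to the probabilities. Without convexity the two-point bound can be far from attainable (Compton and Valiant \cite{CV}).

These results do not cover convex classes of hazards. Averaging two hazards takes the geometric mean of the survival functions, whereas mixing takes their arithmetic mean. For example, the constant hazards form a convex class, yet the Pareto law with hazard $1/(1+t)$ is a mixture of exponential laws. No statistic $\sum\phi(X_i)$ with fixed $\phi$ separates it from them in expectation. Optimality results for hazards have been obtained class by class, at a fixed point or on a fixed interval where $S$ is positive; see \cite{HW,JW,Ef,CP}. Tail parameters have been treated by separate arguments \cite{DL,Dr}. We know of no earlier theorem for general convex classes of hazards.

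In Section 2 we define a family of direct estimators and show that it attains the two-point bound over every such class. In Section 3 we use this to decide when the factor $1/S(x)$ in (\ref{var}) can really be improved for analytic hazards. Section 4 shows that the principle breaks down under delayed entry. The proofs are in the Appendices.

\section{Direct estimators and minimax properties}

\subsection{Direct estimators}

A \emph{hazard} is a Borel function $\lambda:(0,\infty)\to[0,\infty)$ for which $S_\lambda(t)=\exp(-\int_0^t\lambda)$ is continuous on $[0,\infty)$. The function $S_\lambda$ may reach zero or have a positive limit. Lifetimes $T_i$ with survival function $S_\lambda$ are censored by independent times $C_i$ with law $G$. We observe $i.i.d.$ pairs
$$X_i=\min(T_i,C_i),\qquad \Delta_i=1\{T_i<C_i\},$$
whose law is denoted by $P_\lambda$. Throughout, $G$ is a law on $(0,\infty]$ without finite atoms. The point mass at $\infty$ gives uncensored data.

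Let $\cH$ be a nonempty convex set of hazards and let $\theta:\cH\to{\bf R}$ be affine. No topological assumption is made. Examples of $\cH$ are the increasing hazards, the convex hazards, the classes IFRA and NBU, H\"older and Sobolev balls, classes given by a tail condition $|\lambda(t)-\lambda(\infty)|\le a(t)$, and their intersections. Examples of $\theta$ are $\lambda(x)$, $\lambda'(x)$, $\log S_\lambda(x)$, and $\lambda(\infty)$, which is the tail index of $e^T$. Both $\cH$ and $\theta$ may change with the sample size.

Fix $\varepsilon\in(0,1]$ and put $\eta=1/\lceil100/\varepsilon\rceil$ and $k_0=10\eta^{-3}$. Arrange a sample of size $N$ in \emph{decreasing} order of $X_i$, breaking ties at $\infty$ at random, and let $\Delta_{(i)}$ be the $i$th indicator in this order. Draw independent Bernoulli variables $\xi_1,\dots,\xi_N$ with mean $\eta$ and put $B_k=\xi_1+\dots+\xi_k$. The $i$th largest observation goes to the \emph{pilot sample} if $\xi_i=1$, and to the \emph{main sample} otherwise. Let $\cE$ be the event that, for all $k_0\le k\le N$ and $d=0,1$,
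\begin{equation}\label{balance}
|B_k-\eta k|\le\eta^2k,\qquad
\left|\sum_{i>k}1\{\Delta_{(i)}=d\}\left(\frac{\xi_i}{B_i}-\frac{1-\xi_i}{i-B_i}\right)\right|\le\eta .
\end{equation}
This says that the two samples have nearly proportional risk sets and nearly equal Nelson--Aalen estimators. \emph{We redraw the $\xi_i$ until $\cE$ occurs.} By Lemma \ref{split}, at most two draws are needed on average, whatever the data are.

Let $Y(t)$ be the number of main observations with $X_i\ge t$. We call
\begin{equation}\label{direct}
\widehat\theta=w_0+\sum_{i\in{\rm main}}\frac{\Delta_i\,w(X_i)}{Y(X_i)}
\end{equation}
a \emph{direct estimator} if the number $w_0$ and the bounded function $w$ are chosen from the pilot sample. Like the estimator of \cite{MM}, it weights the failures by means of the risk sets and involves no density estimate. For $w_0=0$ and a kernel $w$ it is the estimator of \cite{RH}, applied to the main sample.

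\subsection{Minimax properties}

The smallest sum of error probabilities for testing $\lambda$ against $\mu$ from $n$ observations is
$$\alpha_n(\lambda,\mu)=\int\min(dP_\lambda^n,dP_\mu^n).$$
It depends on $G$. In terms of the Hellinger affinity $A=\int\sqrt{dP_\lambda dP_\mu}$ we have $A^{2n}/2\le\alpha_n\le A^n$. Put
$$
R_n(G)=\inf_{\widetilde\theta}\sup_{\lambda\in\cH}E\{\widetilde\theta-\theta(\lambda)\}^2,\qquad
W_n(G)=\sup_{\lambda,\mu\in\cH}\{\theta(\lambda)-\theta(\mu)\}^2\alpha_n(\lambda,\mu).
$$
The infimum is over all estimators which use $n$ observations and may use $G$. Le Cam's two-point bound is $R_n(G)\ge W_n(G)/4$.

In the next three theorems $C_\varepsilon$ depends on $\varepsilon$ alone, $n\ge1$ is arbitrary, and
$$N\ge(1+\varepsilon)n+C_\varepsilon .$$

\begin{theorem}\label{mse}
For every convex $\cH$ and affine $\theta$ there is a direct estimator $\widehat\theta$, based on $N$ observations and not depending on $G$, such that for every $G$
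$$
\sup_{\lambda\in\cH}E\{\widehat\theta-\theta(\lambda)\}^2\le C_\varepsilon W_n(G)\le4C_\varepsilon R_n(G).
$$
\end{theorem}

Thus minimax rates for hazard functionals reduce to a deterministic extremal problem over pairs of hazards. Neither the restriction to (\ref{direct}) nor ignorance of the censoring law costs more than the stated constants. For confidence intervals of high level there is no constant factor, either in the length or in the error probability.

\begin{theorem}\label{ci}
Let $\cH$ be convex and $\theta$ affine. Fix $G$ and $0<\delta\le1/C_\varepsilon$, and put
$$s=\tfrac12\sup\{|\theta(\lambda)-\theta(\mu)|:\ \lambda,\mu\in\cH,\ \alpha_n(\lambda,\mu)>2\delta\}.$$
{\rm(i)} If $s'<s$, every estimator $\widetilde\theta$ based on $n$ observations has $P\{|\widetilde\theta-\theta(\lambda)|>s'\}>\delta$ for some $\lambda\in\cH$.

\noindent{\rm(ii)} There is a direct estimator based on $N$ observations with $P\{|\widehat\theta-\theta(\lambda)|>s\}\le\delta$ for all $\lambda\in\cH$.
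\end{theorem}

In other words, the minimax efficiency of direct estimators, measured in sample size, tends to one as $\delta\to0$ and $n\to\infty$. The convergence is uniform in $\cH$, $\theta$ and $G$. The next theorem is the counterpart of the theorem of Le Cam and Birg\'e.

\begin{theorem}\label{test}
For any two nonempty convex sets $\cH_0,\cH_1$ of hazards there is a test, based on $N$ observations and not depending on $G$, with the following property. For every $G$, all its error probabilities are at most $C_\varepsilon\alpha$, where
$$\alpha=\sup_{\lambda\in\cH_0,\ \mu\in\cH_1}\alpha_n(\lambda,\mu).$$
If $\alpha\le1/C_\varepsilon$, they are at most $\alpha/2$.
\end{theorem}

With $n$ observations, every test has maximal error at least $\alpha/2$. Theorem \ref{test} also covers some nonlinear hypotheses. For instance, a bound on a quantile, however extreme, is a linear constraint on the hazard.

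The difficulty in all three theorems is that the risk set depends on the unknown hazard and becomes small in the tail. The pilot sample supplies a lower bound for the risk set which is fixed once the pilot is given. Because the split is redrawn, this bound never fails, and the price is only a factor $2$ in every expected loss.

\section{Comparison of hazard estimators in the tail}

Suppose that there is no censoring. For fixed $B\ge1$, let $\cH_B$ consist of the hazards with $0\le\lambda\le1$ on $(0,\infty)$ which extend analytically to ${\rm Re}\,z>0$ with $|\lambda(z)|\le B$. This convex class contains the constants in $[0,1]$, the gamma hazard $t/(1+t)$ and every completely monotone hazard bounded by one.

We estimate $\lambda(x_N)$ at $x_N=c\log N$. The smallest value of $S_\lambda(x_N)$ in the class is $N^{-c}$, attained by the standard exponential law. Formula (\ref{var}) suggests a mean squared error of about $N^{-(1-c)}$. For $c>1$, an exponential sample does not reach $x_N$ with probability tending to one. Define
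$$
\kappa(c)=\begin{cases}1-c,&0<c\le2/\pi,\\[1mm]
\dfrac2\pi\arcsin\dfrac2{\pi c}-c+\sqrt{c^2-\dfrac4{\pi^2}},&c>2/\pi.\end{cases}
$$

\begin{theorem}\label{tail}
For every $c>0$, the minimax mean squared error for $\lambda(c\log N)$ over $\cH_B$ is $N^{-\kappa(c)+o(1)}$ as $N\to\infty$, and a direct estimator attains it. There is also a direct estimator of $\log S_\lambda(c\log N)$ with maximal mean squared error at most $N^{-\kappa(c)+o(1)}$.
\end{theorem}

For $c\le2/\pi$, no estimator can improve the factor $1/S(x)$ by a power of $N$, even for analytic hazards. For $c>2/\pi$ we have $\kappa(c)>\max(1-c,0)$, so the variance reduction sought in \cite{MM} does exist there. It begins while about $N^{0.36}$ individuals are still at risk. Moreover, tail probabilities as small as any fixed power of $1/N$ can be estimated with polynomially small \emph{relative} error. Table \ref{tab} gives some values.

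\begin{table}[ht]
\centering
\caption{Exponents of $1/N$ in the mean squared error at $x=c\log N$}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$c$&0.25&0.5&$2/\pi$&0.75&1&2&4\\ \hline
from (\ref{var})&0.750&0.500&0.363&0.250&0&0&0\\ \hline
minimax&0.750&0.500&0.363&0.292&0.211&0.102&0.051\\ \hline
\end{tabular}
\end{table}

Applying the classical theory to the convex hull of the distributions cannot give this result. Let $1<c'<c$, and mix the standard exponential law with weight $N^{-c'}$ on an exponential law of rate $b<1-c'/c$. The mixture cannot be detected from $N$ observations, but its hazard at $x_N$ tends to $b$. So on the convex hull no estimator is uniformly consistent.

Belitser \cite{Be} estimated an analytic density at a fixed point under censoring. Our evaluation of $W_n$ uses standard potential theory with an external field \cite{ST}. Related methods are used for deterministic extrapolation in \cite{DT,BDM}, and complex analysis is used to evaluate two-point bounds in \cite{PW}.

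\section{Delayed entry and remaining problems}

The likelihood of survival data has the same form as that of a Poisson process, for which the two-point principle is known \cite{JN}. This does not explain the theorems of Section 2, because the likelihood keeps that form when individuals enter the study at different ages.

\begin{theorem}\label{entry}
Suppose that each individual enters alive at an observed age $V$, uniform on $\{0,\dots,k-1\}$, and is followed until failure or age $V+1$. There are an absolute constant $A_0<1$ and convex sets $\cH_0,\cH_1$ of hazards bounded by one with the following properties. For all $n$, $\lambda\in\cH_0$ and $\mu\in\cH_1$, we have $\alpha_n(\lambda,\mu)\le A_0^n$. For every test based on $N$ observations, the two maximal error probabilities add up to at least $1-N(N-1)/(2k)$.
\end{theorem}

Here a bounded number of observations separates each pair, but the order $\sqrt k$ is needed to separate the classes. The case $k=N=1$ also shows that the exact affinity bound of Le Cam and Birg\'e is false for convex sets of hazards.

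Our proof gives $\log C_\varepsilon=O(\varepsilon^{-6})$, which is much too large for numerical use, and it obtains the weights in (\ref{direct}) from a separation theorem. The best order of $C_\varepsilon$ and the efficient computation of the weights remain open.

\section{Appendices: Proofs of Theorems}

\noindent\textbf{Preliminaries}\medskip

We have $\eta\le1/100$. By the choice of $C_\varepsilon$ we may assume that
\begin{equation}\label{N}
N\ge(1+15\eta)n+20\eta^{-6}.
\end{equation}
We may also assume that $G$ is a continuous law on $(0,\infty)$. To see this, apply the map $t\mapsto t/(1+t)$, and replace each $X_i=\infty$ by an independent censored observation, uniform on $(1,2)$. This needs no knowledge of $G$ and leaves $\alpha_n$ unchanged. The new hazard vanishes on $[1,\infty)$ and is linear in the old one. After this reduction there are almost surely no ties.

In the analysis the $\xi_i$ are drawn only once. The following lemma accounts for the redrawing.

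\begin{lemma}\label{split}
$P(\cE\mid{\rm data})\ge1/2$. Consequently, the expectation of any nonnegative loss under the redrawn split is at most $2E[{\rm loss};\cE]$.
\end{lemma}

\pf Fix the data. The $\sigma$-fields $\mathcal F_i=\sigma(B_i,\xi_{i+1},\dots,\xi_N)$ increase as $i$ decreases, and $P(\xi_i=1\mid\mathcal F_i)=B_i/i$. So $B_k/k-\eta$ is a martingale in decreasing $k$. By Kolmogorov's maximal inequality, the first part of (\ref{balance}) fails with probability at most $\eta/(k_0\eta^4)=1/10$.

Multiply the $i$th term in the second part by the $\mathcal F_i$-measurable indicator of $|B_i-\eta i|\le\eta^2i$. The terms become martingale differences. When the indicator is one, the conditional variance is at most $1/\{B_i(i-B_i)\}\le2/(\eta i^2)$. For each $d$, the probability that some partial sum exceeds $\eta$ in absolute value is therefore at most $2/(k_0\eta^3)=1/5$. The three probabilities add up to at most $1/2$. Finally, the law of the redrawn split has density $1_{\cE}/P(\cE\mid{\rm data})$ with respect to that of a single draw. \eop

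Since the $\xi_i$ are $i.i.d.$, the labels which they assign to the individuals are independent of the data. Let $P^*$ and $E^*$ be conditional on these labels and on the pilot observations. Under $P^*$ the main sample is $i.i.d.$ with law $P_\lambda$.

Let $m$ be the size of the pilot. We need only consider $|m-\eta N|\le\eta^2N$, since otherwise $\cE$ fails. Then $m>k_0$. Let $Z_1>\dots>Z_m$ be the pilot times and $\Delta'_1,\dots,\Delta'_m$ their indicators. For $k_0\le j<m$, let $t_j$ be the first rational in $(Z_{j+1},Z_j)$ in a fixed enumeration. Put $t_m=0$, $\tau=t_{k_0}$, and
$$
a_d(j)=\sum_{i=j+1}^m\frac{1\{\Delta'_i=d\}}i,\qquad
y(t)=\frac{(1-2\eta)j}{\eta}\quad(t_{j+1}<t\le t_j).
$$
Then $1\le y\le N$ on $(0,\tau]$, and
\begin{equation}\label{harm}
a_0(j)+a_1(j)\ge\log\frac{m+1}{j+1}.
\end{equation}
All choices below depend on the pilot only through $m$, $(t_j)$ and $(a_d(j))$. These take countably many values, so the resulting procedures are measurable.

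Let $N_d$ count the main observations with $\Delta_i=d$, and put $d\widehat\Lambda_d=dN_d/Y$. If exactly $k$ observations of the whole sample exceed $t_j$, then $B_k=j$, $k\ge k_0$ and $Y(t_j)=k-j$. Hence (\ref{balance}) gives, almost surely on $\cE$,
\begin{equation}\label{pin}
Y\ge y\ \text{ on }(0,\tau],\qquad \widehat\Lambda_d(t_j)\ge a_d(j)-\eta\ \text{ for all }d,j.
\end{equation}

Until the end of the proof of Theorem \ref{test}, integrals over time are over $(0,\tau]$ unless stated otherwise. Put $\nu_1(dt)=dt$ and $\nu_0(dt)=G(dt)/\{1-G(t)\}$. Define the convex sets
$$
\cC_d=\Bigl\{r\in L^1((0,\tau],\nu_d):\ r\ge0,\ \int r\,d\nu_d\le N,\ \int_0^{t_j}r\,d\nu_d\ge a_d(j)-\eta\ \text{ for all }j\Bigr\}.
$$
For $r,v\ge0$ let
$$\rho(r,v)=r\log(r/v)-r+v=\sup_{\phi\in{\bf R}}\{\phi r-(e^\phi-1)v\},$$
which is nonnegative and jointly convex. Put
$$
I(r,\lambda)=\int y\,\rho(r,\lambda)\,dt,\qquad J=\inf_{r\in\cC_0}\int y\,\rho(r,1)\,d\nu_0,
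$$
with $J=\infty$ if $G(\tau)=1$ or $\cC_0$ is empty. Note that $\cC_1$ and $I$ do not depend on $G$, and $J$ does not depend on $\lambda$.

The next lemma adapts the conditioning argument of Csisz\'ar \cite{Cs} to the Nelson--Aalen estimator.

\begin{lemma}\label{cond}
Let $\lambda$ be the true hazard, and let $F\subset\cE$ be an event with $P^*(F)>0$. There is $r_F\in\cC_1$ such that $E^*[\int w\,d\widehat\Lambda_1\mid F]=\int wr_F\,dt$ for all bounded Borel $w$, and
$$P^*(F)\le\exp\{-I(r_F,\lambda)-J\}.$$
\end{lemma}

\pf Put $\lambda_1=\lambda$ and $\lambda_0=1$. Since $Y(\tau)\ge1$ on $F$, both measures $\lambda_d\,d\nu_d$ are finite on $(0,\tau]$. The measure $E^*[d\widehat\Lambda_d\mid F]$ is absolutely continuous with respect to $\lambda_d\,d\nu_d$. Write it as $r_d\,d\nu_d$. By (\ref{pin}), $r_d\in\cC_d$. Set $r_F=r_1$.

The process $u=(y/Y)1\{Y\ge y\}$ is predictable, with values in $[0,1]$. The processes $N_d$ have the continuous compensators $Y\lambda_d\,d\nu_d$ and no common jumps. For bounded Borel $\phi_0,\phi_1$, the variable
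$$
\exp\sum_{d=0}^1\Bigl\{\int u\phi_d\,dN_d-\int Y(e^{u\phi_d}-1)\lambda_d\,d\nu_d\Bigr\}
$$
is therefore the terminal value of a nonnegative exponential local martingale \cite[Chapter II]{ABGK}, and its mean is at most one. On $F$ we have $u\,dN_d=y\,d\widehat\Lambda_d$, and by convexity $Y(e^{u\phi_d}-1)\le y(e^{\phi_d}-1)$. Restrict the mean to $F$ and apply Jensen's inequality given $F$. This yields
$$
\sum_{d=0}^1\int y\{\phi_dr_d-(e^{\phi_d}-1)\lambda_d\}\,d\nu_d\le-\log P^*(F).
$$
Take for $\phi_d$ the function $\log(r_d/\lambda_d)$ truncated to $[-k,k]$, with $0/0=1$. The integrands are nonnegative and increase to $y\rho(r_d,\lambda_d)$ as $k\to\infty$. \eop

We next need a lower bound of the type of Shannon, Gallager and Berlekamp \cite{SGB}. It has to be uniform over all distributions and to allow a small part of the sample space to be removed. We write ${\rm KL}$ for the Kullback--Leibler divergence.

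\begin{lemma}\label{overlap}
Let $R,P,Q$ be probability measures with ${\rm KL}(R,P)\le D$ and ${\rm KL}(R,Q)\le D<\infty$. Let $R(\Omega_0^c)\le b\le\eta^2$. Then
$$
-\log\int_{\Omega_0^n}\min(dP^n,dQ^n)\le(1+5\eta)nD+6\eta^{-3}(1+D)+3nb/\eta+1.
$$
\end{lemma}

\pf Let $U=\log(dR/dP)$ and $V=\log(dR/dQ)$, and take expectations under $R$. The function $\psi(u)=u-1+e^{-u}$ is nonnegative, and $E\psi(U)\le EU\le D$. We have $\psi(u)\ge u^2/2$ for $u\le0$ and $\psi(u)\ge u^2/(u+2)$ for $u\ge0$. With $M=1+2(1+D)\eta^{-2}$, this gives
$$
-u\le\eta\psi(u)+1/\eta\quad(u\in{\bf R}),\qquad u^2\le(M+2)\psi(u)\quad(u\le M).
$$
Put $\Omega=\Omega_0\cap\{U\le M,\ V\le M\}$ and $\beta=R(\Omega^c)$. Since $\psi(u)\ge u-1$, Markov's inequality gives $\beta\le b+\eta^2\min(D,1)\le2\eta^2$. Therefore
$$
E[U;\Omega]\le D+\eta D+\beta/\eta\le(1+2\eta)D+b/\eta,\qquad E[U^2;\Omega]\le(M+2)D.
$$
Under $R'=R(\cdot\mid\Omega)$, the variable $U$ has mean at most $(1+3\eta)D+2b/\eta$ and variance at most $2(M+2)D$. The same holds for $V$. Also
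$$2\sqrt{2n(M+2)D}\le\eta nD+2(M+2)/\eta\le\eta nD+6\eta^{-3}(1+D).$$
By Chebyshev's inequality, with $(R')^n$-probability at least $1/2$ both $\sum U_i$ and $\sum V_i$ are at most
$$z=(1+4\eta)nD+2nb/\eta+6\eta^{-3}(1+D).$$
The integral in the lemma is thus at least $(1-\beta)^ne^{-z}/2$. It remains to use $(1-\beta)^n\ge\exp(-2nb-2\eta^2nD)$. \eop

The key step is that two hazards which fit nearly the same element of $\cC_1$ are hard to distinguish in the original experiment, tail included. Put $c_0=\exp(-61\eta^{-5})$.

\begin{lemma}\label{key}
For each $L\ge0$ there is $\gamma_L>0$, depending only on $L$, $N$ and $\eta$, with the following property. If $r,r'\in\cC_1$, $\|r-r'\|_1\le\gamma_L$, $I(r,\lambda)\le L$ and $I(r',\mu)\le L$, then for every $G$
$$\alpha_n(\lambda,\mu)\ge c_0\exp\{-(1-\eta)(L+J)\}.$$
\end{lemma}

\pf Assume $J<\infty$, and put $r_1=\min(r,r')$ and $g=r-r_1$. Since $\rho(r,\lambda)\ge\lambda/2-r$, we have $\int y\lambda\,dt\le2L+2N^2$. Where $\lambda=0$, we have $r=r_1=0$ almost everywhere. Where $\lambda>0$, for any $q\in(0,1)$,
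$$
\rho(r_1,\lambda)-\rho(r,\lambda)=\int_{r_1}^r\log\frac\lambda v\,dv\le g\log\frac\lambda g+g\le q\lambda+g\log\frac1q .
$$
Hence $I(r_1,\lambda)\le L+q(2L+2N^2)+N\gamma_L\log(1/q)$, and likewise for $\mu$. Choose $q$, and then $\gamma_L\le\eta$, so that this bound is at most $L+1$.

Choose $r_0\in\cC_0$ with $\int y\rho(r_0,1)\,d\nu_0\le J+1$, and set
$$S(t)=\exp\Bigl(-\int_0^tr_1\,d\nu_1-\int_0^tr_0\,d\nu_0\Bigr),\qquad t\le\tau.$$
By (\ref{harm}), $S(t_j)\le e^{3\eta}(j+1)/(m+1)$. For $t_{j+1}<t\le t_j$ it follows that
\begin{equation}\label{S}
S(t)\le e^{3\eta}\frac{j+2}m\le\frac{e^{3\eta}(1+\eta)}{(1-\eta)(1-2\eta)}\,\frac{y(t)}N\le(1+8\eta)\frac{y(t)}N .
\end{equation}

Merge all outcomes with $X>\tau$ into one point, and let $P,Q$ be the images of $P_\lambda,P_\mu$. Let $R$ give mass $S(\tau)$ to this point and mass $Sr_d\,d\nu_d$ to $\{X\in dt,\ \Delta=d\}$ for $t\le\tau$. With $\lambda_1=\lambda$ and $\lambda_0=1$,
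$$
\log\frac{dR}{dP}=1\{X\le\tau\}\log\frac{r_\Delta(X)}{\lambda_\Delta(X)}-\sum_{d=0}^1\int_0^{\min(X,\tau)}(r_d-\lambda_d)\,d\nu_d .
$$
Taking the mean under $R$ and using (\ref{S}), we get
$$
{\rm KL}(R,P)=\sum_{d=0}^1\int S\rho(r_d,\lambda_d)\,d\nu_d\le D:=\frac{(1+8\eta)(L+J+2)}N .
$$
Likewise ${\rm KL}(R,Q)\le D$. By (\ref{S}) and (\ref{N}), $S(\tau)\le b:=20\eta^{-4}/N\le\eta^2$.

Apply Lemma \ref{overlap} with $\Omega_0=\{X\le\tau\}$. On this set $P$ and $Q$ agree with $P_\lambda$ and $P_\mu$, so the integral there is at most $\alpha_n(\lambda,\mu)$. By (\ref{N}),
$$(1+8\eta)\{(1+5\eta)n+6\eta^{-3}\}\le(1-\eta)N.$$
Therefore $-\log\alpha_n(\lambda,\mu)\le(1-\eta)(L+J+2)+6\eta^{-3}+60\eta^{-5}+1$, which proves the lemma. \eop

Define the convex set $\cG_L=\{(r,\lambda)\in\cC_1\times\cH:I(r,\lambda)\le L\}$. When it is nonempty, put
$$
\omega(L)=\sup\{\theta(\lambda)-\theta(\mu):\ (r,\lambda),(r',\mu)\in\cG_L,\ \|r-r'\|_1\le\gamma_L\}.
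$$
Neither object depends on $G$. The weights come from the separation argument of optimal recovery; compare \cite{Su,Do}.

\begin{lemma}\label{sep}
If $\cG_L$ is nonempty and $\omega(L)<\infty$, there are $w_0\in{\bf R}$ and a bounded Borel function $w$, vanishing after $\tau$, such that
$$\Bigl|w_0+\int wr\,dt-\theta(\lambda)\Bigr|\le\omega(L)/2\qquad\text{for all }(r,\lambda)\in\cG_L.$$
\end{lemma}

\pf The points $(r-r',\theta(\lambda)-\theta(\mu))$ with $(r,\lambda),(r',\mu)\in\cG_L$ form a convex subset $\mathcal D$ of $L^1\times{\bf R}$ which contains the origin. It is disjoint from the open convex set $\mathcal O=\{(g,v):\|g\|_1<\gamma_L,\ v>\omega(L)\}$. By the Hahn--Banach theorem there is a nonzero $(w,a)\in L^\infty\times{\bf R}$ with
$$0\le\sup_{\mathcal D}\Bigl(av-\int wg\,dt\Bigr)\le\inf_{\mathcal O}\Bigl(av-\int wg\,dt\Bigr).$$
This forces $a\ge0$, and then the infimum equals $a\omega(L)-\gamma_L\|w\|_\infty$. So $a=0$ would imply $w=0$, and we may take $a=1$. Thus $\theta(\lambda)-\int wr\,dt$ ranges over an interval of length at most $\omega(L)$ on $\cG_L$. Let $w_0$ be its midpoint. \eop

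\noindent\textbf{Proof of Theorem \ref{mse}}\medskip

The bound $W_n\le4R_n$ follows by integrating
$$\{\widetilde\theta-\theta(\lambda)\}^2+\{\widetilde\theta-\theta(\mu)\}^2\ge\tfrac12\{\theta(\lambda)-\theta(\mu)\}^2$$
against $\min(dP^n_\lambda,dP^n_\mu)$. By Lemma \ref{split}, it suffices to choose weights, without using $G$, so that for all $\lambda\in\cH$ and all $G$
\begin{equation}\label{goal}
E^*[\{\widehat\theta-\theta(\lambda)\}^2;\cE]\le3e^2c_0^{-1}W_n(G).
\end{equation}

Let $L_0$ be the infimum of $I$ over $\cC_1\times\cH$. If it is finite, put $\omega=\omega(L_0+2)$. If $L_0$ and $\omega$ are both finite, use the weights of Lemma \ref{sep} for $L=L_0+2$. Otherwise put $\widehat\theta=0$.

Lemma \ref{cond} gives $P^*(\cE)\le e^{-L_0-J}$, so (\ref{goal}) is trivial unless $L_0$ and $J$ are finite. In that case Lemma \ref{key} gives
\begin{equation}\label{om}
\omega^2\le c_0^{-1}e^{L_0+2+J}W_n(G).
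\end{equation}
If $\omega=\infty$, then $W_n(G)=\infty$ and there is nothing to prove. So let $\omega<\infty$.

The function $\Phi(r,\lambda)=w_0+\int wr\,dt-\theta(\lambda)$ is affine, and $|\Phi|\le\omega/2$ on $\cG_{L_0+2}$. Fix $z_0\in\cG_{L_0+1}$. If $u\ge1$ and $z\in\cG_{L_0+1+u}$, then $z/u+(1-1/u)z_0\in\cG_{L_0+2}$ by convexity of $I$. Hence
$$|\Phi|\le u\omega\qquad\text{on }\cG_{L_0+1+u}.$$
Let $F=\cE\cap\{\widehat\theta-\theta(\lambda)>u\omega\}$. If $P^*(F)>0$, then
$$\Phi(r_F,\lambda)=E^*[\widehat\theta-\theta(\lambda)\mid F]>u\omega,$$
so $I(r_F,\lambda)>L_0+1+u$. Negative errors are treated in the same way. By Lemma \ref{cond},
$$P^*(\cE,\ |\widehat\theta-\theta(\lambda)|>u\omega)\le2e^{-L_0-J-1-u},\qquad u\ge1.$$
If $\omega=0$, letting $u\to\infty$ shows that the error vanishes almost surely on $\cE$. In general, the left side of (\ref{goal}) is at most
$$\omega^2e^{-L_0-J}\Bigl(1+\int_1^\infty4ue^{-1-u}du\Bigr)\le3\omega^2e^{-L_0-J}.$$
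Now insert (\ref{om}). The unknown quantity $J$ cancels, and (\ref{goal}) follows. \eop

\noindent\textbf{Proof of Theorems \ref{ci} and \ref{test}}\medskip

For Theorem \ref{ci}(i), take a pair with $|\theta(\lambda)-\theta(\mu)|>2s'$ and $\alpha_n(\lambda,\mu)>2\delta$. No number is within $s'$ of both values, so the two error probabilities add up to more than $2\delta$.

For (ii), assume $s<\infty$ and $\delta\le(c_0/8)^{1/\eta}$. If $J=\infty$, then $P^*(\cE)=0$. Otherwise put $L=\log(4/\delta)-J$. If $\cG_L$ is empty, Lemma \ref{cond} gives $P^*(\cE)\le\delta/4$. In these two cases put $\widehat\theta=0$. In the remaining case, Lemma \ref{key} shows that every pair in the definition of $\omega(L)$ has
$$\alpha_n\ge c_0(\delta/4)^{1-\eta}>2\delta.$$
So $\omega(L)\le2s$. Use the weights of Lemma \ref{sep}. If one of the events $F=\cE\cap\{\pm(\widehat\theta-\theta(\lambda))>s\}$ has positive probability, then $(r_F,\lambda)\notin\cG_L$, and hence $P^*(F)\le e^{-L-J}=\delta/4$. Lemma \ref{split} completes the proof.

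For Theorem \ref{test}, consider the convex sets
$$\mathcal R_i(L)=\{r\in\cC_1:I(r,\lambda)\le L\text{ for some }\lambda\in\cH_i\},\qquad i=0,1,$$
which increase with $L$. Call $L$ separating if one of them is empty or their $L^1$ distance is positive. For such $L$ there are $w_0$ and a bounded $w$ such that $w_0+\int wr\,dt$ is negative on $\mathcal R_0(L)$ and positive on $\mathcal R_1(L)$. Let the test $\varphi_L$ decide for $\cH_1$ when $w_0+\int w\,d\widehat\Lambda_1>0$. Apply Lemma \ref{cond} to the event that $\cE$ occurs and $\varphi_L$ errs. As above, its $P^*$-probability is at most $e^{-L-J}$.

Let $L^*\in[0,\infty]$ be the supremum of the separating values. It does not depend on $G$. If $L^*=\infty$, use $\limsup_k\varphi_k$, which almost surely makes no error on $\cE$ by the Borel--Cantelli lemma. Otherwise use $\varphi_{L^*-1}$. Since $L^*+1$ is not separating, Lemma \ref{key} gives $\alpha\ge c_0\exp\{-(1-\eta)(L^*+1+J)\}$. By Lemma \ref{split}, every error probability is at most
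$$2e^2(\alpha/c_0)^{1/(1-\eta)}.$$
This implies both assertions for a suitable $C_\varepsilon$. \eop

\noindent\textbf{Proof of Theorem \ref{tail}}\medskip

Put $\ell=\log N$, and let $N$ be large.

\textit{Upper bound.} We apply Theorem \ref{mse} with $\varepsilon=1$ and $n=\lfloor N/3\rfloor$. For $\lambda,\mu\in\cH_B$ put $g=\lambda-\mu$ and $Q=N\int_0^\infty g^2e^{-t}dt$. The affinity satisfies
$$1-A=\frac12\int_0^\infty(\sqrt\lambda-\sqrt\mu)^2\sqrt{S_\lambda S_\mu}\,dt\ge\frac Q{8N},$$
so $\alpha_n\le e^{-Q/32}$. The analytic function $u(z)=g(\ell z)/(2B)$ satisfies
\begin{equation}\label{u}
|u|\le1\ \text{ on }{\rm Re}\,z>0,\qquad\int_0^\infty u(s)^2e^{\ell(1-s)}ds\le Q.
\end{equation}

Fix $0<a<c$. The map $z\mapsto\sqrt{z^2-a^2}$ takes the right half-plane slit along $(0,a]$ conformally onto the right half-plane. Hence the harmonic measure of the slit at $c$, with both sides added, has density
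$$\sigma(s)=\frac2\pi\,\frac{s\sqrt{c^2-a^2}}{(c^2-s^2)\sqrt{a^2-s^2}},\qquad0<s<a.$$
Its mass is $(2/\pi)\arcsin(a/c)$. Its first moment is $c-\sqrt{c^2-a^2}$, because the bounded harmonic function ${\rm Re}(z-\sqrt{z^2-a^2})$ equals $s$ on the slit and zero on the imaginary axis. Thus
$$k(a):=\int_0^a(1-s)\sigma(s)\,ds=\frac2\pi\arcsin\frac ac-c+\sqrt{c^2-a^2}.$$
Since $\log|u|$ is subharmonic and nonpositive, $\log u(c)^2\le\int_0^a\sigma\log u^2\,ds$. The inequality $\log v\le v$ gives
$$
\log u(s)^2\le-\ell(1-s)+\log\sigma(s)+\log(1+Q)+\frac{u(s)^2e^{\ell(1-s)}}{(1+Q)\sigma(s)}.
$$
Integrate against $\sigma$, and use (\ref{u}) and $\int\sigma|\log\sigma|<\infty$. We obtain $u(c)^2\le C(1+Q)N^{-k(a)}$, with $C$ depending only on $a$ and $c$. As $(1+Q)e^{-Q/32}$ is bounded, $W_n=O(N^{-k(a)})$. Take $a=2/\pi$ if $c>2/\pi$, and let $a\uparrow c$ otherwise. This gives the exponent $\kappa(c)$.

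For $\log S_\lambda(x_N)$, use instead $u(z)=\int_0^{\ell z}g\,/\{2B(1+\ell z)\}$. Integration by parts and the Cauchy--Schwarz inequality give
$$\int_0^\infty\Bigl(\int_0^tg\Bigr)^2e^{-t}dt\le4\int_0^\infty g^2e^{-t}dt.$$
So (\ref{u}) holds again, and $W_n=O(\ell^2N^{-k(a)})$.

\textit{Lower bound.} Now let $a=2/\pi$, and define
$$
\nu(ds)=\frac{\sqrt{a^2-s^2}}{2\pi s}\,ds\ \text{ on }(0,a],\qquad
\Gamma(z,s)=\log\left|\frac{z+s}{z-s}\right|.
$$
For $z>0$ put $U(z)=\int\Gamma(z,s)\nu(ds)$. By the formula for the Hilbert transform of the semicircle,
$$
U'(z)=-\frac1{2\pi z}\,{\rm p.v.}\!\int_{-a}^a\frac{\sqrt{a^2-s^2}}{z-s}\,ds
=-\frac12+\frac12\sqrt{(1-a^2/z^2)_+}=\frac{\kappa'(z)}2.
$$
Both $U$ and $\kappa$ vanish at infinity, so $U=\kappa/2$. The same formula shows that $\kappa(z)\ge1-z$.

Define $a=s_0>s_1>\cdots$ by $\ell\nu((s_{j+1},s_j])=1$, and call these intervals cells. If $c\le a$, delete from the sequence the two endpoints of the cell containing $c$. If $c>a$, delete $s_0$. Let
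$$\Pi(z)=\prod_j\frac{z-s_j}{z+s_j}$$
be the Blaschke product over the remaining points. It converges because $\sum_{j\ge1}s_j\le\ell\int s\,\nu(ds)<\infty$. It is real on $(0,\infty)$, and $|\Pi|\le1$ on the right half-plane.

The function $\Gamma(z,\cdot)$ is positive, increases on $(0,z)$ and decreases on $(z,\infty)$. Each remaining $s_j$ has an adjacent cell lying between $s_j$ and $c$, on which $\Gamma(c,\cdot)\ge\Gamma(c,s_j)$. These cells are distinct. Hence $-\log|\Pi(c)|\le\ell U(c)$, that is,
\begin{equation}\label{big}
\Pi(c)^2\ge N^{-\kappa(c)}.
\end{equation}

Conversely, fix $z>0$. On a cell not containing $z$, the function $\Gamma(z,\cdot)$ is bounded by its value at the endpoint nearer to $z$. These endpoints are distinct, and at most two were deleted. So $-\log|\Pi(z)|$ is at least $\ell U(z)$ minus the contributions of at most three cells. With $v=\log(s/z)$ we have $\nu(ds)\le dv$ and $\Gamma\le\log(1+2/|v|)$. Thus the contribution $\ell\int\Gamma\,d\nu$ of any one cell is at most
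$$\log(1+2\ell)+\ell\int_{|v|\le1/\ell}\log(1+2/|v|)\,dv=O(\log\ell).$$
For an absolute constant $C$ we conclude that
\begin{equation}\label{small}
\Pi(z)^2\le\ell^Ce^{-\ell\kappa(z)}\le\ell^Ce^{-\ell(1-z)},\qquad z>0.
\end{equation}

Take $\lambda\equiv1-1/\ell$ and $\mu(t)=\lambda+\ell^{-q}\Pi(t/\ell)$ with a constant $q\ge1$. Both belong to $\cH_B$, and $\mu\ge1/2$. Since $\rho(\lambda,\mu)\le(\lambda-\mu)^2/\mu$,
$$
N\,{\rm KL}(P_\lambda,P_\mu)=N\int_0^\infty S_\lambda\rho(\lambda,\mu)\,dt
\le2\ell^{1-2q}\int_0^\infty\Pi(z)^2e^{\ell(1-z)+z}dz .
$$
Use (\ref{small}) for $z\le1$ and $|\Pi|\le1$ for $z>1$. The right side is $O(\ell^{1+C-2q})$, which tends to zero if $q$ is large. Then $\alpha_N(\lambda,\mu)\to1$ by Pinsker's inequality. By (\ref{big}), $R_N\ge W_N/4\ge\ell^{-2q}N^{-\kappa(c)}/8$ for large $N$. \eop

\noindent\textbf{Proof of Theorem \ref{entry}}\medskip

Let $\cH_0$ consist of the hazards with values in $[0,1]$ which are constant on each interval $(v,v+1]$, $v=0,1,\dots$. Let $\cH_1=\{\mu\}$, where $\mu(v+s)=1/(1+e^s)$ for $0<s\le1$. Given $V$, the probability under $\mu$ of surviving a further time $s\le1$ is $(1+e^{-s})/2$. This law is not exponential on $[0,1]$. Its affinity with the exponential law of rate $b$, both censored at $1$, is continuous in $b\in[0,1]$, so it is at most some $A_0<1$. Averaging over $V$ gives $\alpha_n\le A_0^n$.

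Now choose the values of $\lambda$ on the intervals independently and uniformly from $\{0,1\}$. Whenever the $N$ entry ages are distinct, the conditional law of the sample under this mixture is exactly its conditional law under $\mu$. The total variation distance between the mixture and $P_\mu^N$ is therefore at most $N(N-1)/(2k)$. \eop

\end{document}
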